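# THE RETRIEVAL PHASE OF THE HOPFIELD MODEL:

Claude

*Autonomous unpublished manuscript*

# A SHORT PROOF OF THE BOVIER–GAYRARD THEOREMS

**Abstract:** Let $\alpha$ be the number of patterns per neuron in the Hopfield model, and let $m_*$ be the Curie–Weiss magnetization. Bovier and Gayrard proved that if $\gamma=\sqrt\alpha/m_*^2$ is small, the free energy functional grows quadratically outside balls of radius $O(\gamma m_*)$ around the stored patterns. We give a short, self-contained proof, valid at all temperatures below the critical one. Apart from the norm of the pattern covariance matrix, it needs only a bound on an empirical characteristic function at one fixed scale. All smaller scales follow by multiplication with an integer. We then derive the other two main results of Bovier and Gayrard, on the position of the minima and on the Gibbs measures. The error in the position improves from $m_*\gamma^{3/2}\sqrt{|\ln\gamma|}$ to $m_*\gamma^2$.

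# 1. Introduction

The Hopfield model [FP, Ho] is a spin system built so that a given family of random patterns should be its preferred states. The replica analysis of [AGS] predicts that it succeeds when the number $\alpha$ of patterns per spin is small, with a threshold of order $(\beta-1)^2$ as the inverse temperature $\beta$ decreases to $1$. Energy barriers at zero temperature were established by Newman [N], and Gibbs states associated with the patterns were studied in [BGP1, BGP2]. Bovier and Gayrard [BG1] proved retrieval in a region of the predicted shape. This note gives a simpler proof of their result.

We first fix the notation. Let $\xi_i^\mu$ be independent symmetric signs, and let $\xi$ be the $N\times M$ matrix with rows $\xi_i=(\xi_i^\mu)_{\mu\le M}$. We suppose that $M(N)/N\to\alpha>0$, although the proofs of the theorems use only $1\le M\le2\alpha N$. We write $\|\cdot\|$ for the Euclidean and operator norms, $e^\mu$ for the coordinate vectors, and $B_\rho(x)$ for closed balls.

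A configuration $\sigma\in\{-1,1\}^N$ has overlap vector $m_N(\sigma)=\frac1N\sum_i\sigma_i\xi_i$ and Gibbs weight proportional to $\exp(\frac12\beta N\|m_N(\sigma)\|^2)$. Let $\mathcal Q$ be the law of $m_N$ under the Gibbs measure. Let $W$ be an independent centered Gaussian vector with covariance $(\beta N)^{-1}I$. Expanding the square and summing over $\sigma$ shows that the law $\widetilde{\mathcal Q}$ of $m_N+W$ has a density proportional to $e^{-\beta N\Phi}$, where

$$\Phi(m)=\frac12\|m\|^2-\frac1{\beta N}\sum_{i=1}^N\ln\cosh\beta(\xi_i,m).\tag{1.1}$$

For $\beta>1$, let $m_*$ be the positive solution of $m_*=\tanh\beta m_*$. The $2M$ points $\pm m_*e^\mu$ are called the *Mattis points*, and $d(m)$ denotes the distance from $m$ to the nearest one. We put

$$\gamma=\sqrt\alpha/m_*^2,\qquad \lambda=1-\beta(1-m_*^2).$$

The main result is the following.

**Theorem 1:** *There are universal constants $\gamma_a,c_0,c_1>0$, with $c_0\gamma_a<1/2$, with the following property. If $\beta>1$ and $\gamma\le\gamma_a$, then almost surely, for all large $N$,*

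$$\Phi(m)-\Phi(m_*e^1)\ge c_1m_*^2\,d(m)^2\qquad\text{whenever } d(m)\ge c_0\gamma m_*.\tag{1.2}$$

**Remark:** Theorem 1 in the arXiv version of [BG1] has $c_0<1/2$ in place of $c_0\gamma_a<1/2$. The latter is the normalization used in Theorem 3 there. The appendix shows that the statement with $c_0<1/2$ is false.

From Theorem 1 we derive the other two main theorems of [BG1].

**Theorem 2:** *Let $z^{(\mu)}_\nu=\frac1N\sum_i\xi_i^\mu\xi_i^\nu$ for $\nu\ne\mu$, and $z^{(\mu)}_\mu=0$. There are universal constants $\gamma_c,c_2>0$ with the following property. If $\beta>1$ and $\gamma\le\gamma_c$, then almost surely, for all large $N$ and all $\mu\le M$, every minimizer of $v\mapsto\Phi(m_*e^\mu+v)$ on $\{\|v\|\le m_*/2\}$ satisfies*

$$\Big\|v-\frac{m_*}{\lambda}z^{(\mu)}\Big\|<c_2m_*\gamma^2.\tag{1.3}$$

Since $\gamma^2\le\gamma^{3/2}\sqrt{|\ln\gamma|}$ for $\gamma\le1/e$, this contains Theorem 2 of [BG1], with $c_3=1/2$.

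**Theorem 3:** *One can choose $\gamma_a$ and a universal constant $c_5<1/(2\gamma_a)$ such that, for $\beta>1$ and $\gamma\le\gamma_a$, almost surely*

$$\lim_{N\to\infty}\mathcal Q\big(d(m)\le c_5\gamma m_*\big)=1\tag{1.4}$$

*and*

$$\lim_{N\to\infty}\ \max_{\mu,\nu\le M}\ \frac1N\left|\ln\frac{\mathcal Q(B_{c_5\gamma m_*}(m_*e^\mu))}{\mathcal Q(B_{c_5\gamma m_*}(m_*e^\nu))}\right|=0.\tag{1.5}$$

**Remark:** In Theorems 1 and 2 our proof allows $\gamma\le10^{-6}$. We do not recover the numerical estimates that accompany the theorems in [BG1], namely about $10^{-4}$ for $\gamma_a$ and, at large $\beta$, $0.04$ for $\gamma_c$.

Let us compare the argument with earlier ones. The difficulty in (1.2) is that it must hold uniformly in high dimension, at all distances down to $c_0\gamma m_*$. In [BG1], distances of order $m_*$ or more are treated by separate estimates in three regions. Smaller distances require a truncated Taylor expansion, whose error is controlled by chaining two coupled empirical processes. The review [BG2] streamlines this but retains separate global and local analyses. Talagrand [T1; T2, Section 4.3] gave another treatment of the localization (1.4). That argument, which we describe from memory, uses moment estimates for $(\xi_1,m)^2-m_*^2$ and a sum over regions at different scales. The limiting free energy has recently been computed for all $\alpha$ and $\beta$ in [A+], by methods that we do not need.

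Our proof of Theorem 1 has no local analysis. It rests on the observation that $1$ and $-1$ coincide modulo $2$. If $(\xi_i,e^\mu+v)$ is close to either of them, then $(\xi_i,v)$ is close to an even integer, and so is $(\xi_i,kv)$, with $k$ times the error. A small $v$ can therefore be enlarged to a fixed size. At that size, Hoeffding's inequality on a single net is enough, and the required expectation is an explicit product of cosines. Chaining, moment comparison and Talagrand's concentration theorem are not used.

Several ingredients are borrowed, although we include their proofs. The identity (3.2), the parabolic bound of Lemma 3.2 and the radial case of Proposition 3.4 come from [BG1]. Passing from a fixed scale to small arguments of a characteristic function is a device of Cramér [C]. Bounding a product of cosines by a distance to the integer lattice is standard in Littlewood–Offord theory [Ha, RV]. With an expectation in place of the average over $i$, Proposition 3.4 is a form of the Friedgut–Kalai–Naor theorem [FKN], and related empirical inequalities occur in phase retrieval [EM, KL]. The facts about nets are textbook material [V]. Section 5 follows the plan of [BGP2, BG1] and uses the martingale method of [ST, BGP2].

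Section 2 gives the standard bound on the covariance matrix, and Section 3 proves Theorem 1. Sections 4 and 5 prove Theorems 2 and 3. Throughout, we assume $\gamma\le10^{-6}$, so that also $\sqrt\alpha\le10^{-6}$. The letter $C$ denotes universal constants that may change from line to line.

# 2. A bound on the covariance matrix

We use three elementary facts. First, comparing volumes shows that any subset of a ball of radius $r$ in $\mathbb R^M$ contains a $\delta$-net with at most $(1+2r/\delta)^M$ points. Second,

$$\mathbb E e^{(\xi_1,u)}\le e^{\|u\|^2/2}\ \text{ for all }u,\qquad \mathbb E e^{(\xi_1,u)^2/4}\le\sqrt2\ \text{ if }\|u\|\le1.\tag{2.1}$$

The first bound is $\cosh t\le e^{t^2/2}$. The other follows on replacing $u$ by $gu/\sqrt2$ and integrating over a standard Gaussian $g$. Third, the exponential series gives, for a centered variable $Y$,

$$\mathbb E e^{tY}\le\exp\big(t^2\,\mathbb E e^{|Y|}\big)\qquad(|t|\le1).\tag{2.2}$$

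Put $B=\xi^t\xi/N-I$. This matrix has zero diagonal, and $Be^\mu=z^{(\mu)}$.

**Lemma 2.1:** *With probability at least $1-2e^{-\alpha N}$, we have $\|B\|\le60\sqrt\alpha$.*

**Proof:** For a unit vector $u$, the variables $Y_i=((\xi_i,u)^2-1)/4$ are independent and centered, and $\mathbb Ee^{|Y_i|}\le\sqrt2e^{1/4}<2$. Markov's inequality and (2.2) with $t=\pm\sqrt\alpha$ give

$$\mathbb P\big[|(u,Bu)|\ge30\sqrt\alpha\,\big]\le2e^{-11\alpha N/2}.$$

Take a $1/4$-net of the unit sphere with at most $9^M\le e^{9\alpha N/2}$ points. Moving $u$ to the nearest point of the net changes $(u,Bu)$ by at most $\|B\|/2$. Hence $\|B\|$ is at most twice the maximum of $|(u,Bu)|$ over the net, and a union bound concludes. ◇

For $y\in\mathbb R^N$ write $\|y\|_N^2=\frac1N\sum_iy_i^2$. On the event of Lemma 2.1 we have $\|B\|\le1/40$, and therefore

$$\big|\,\|\xi v\|_N-\|v\|\,\big|\le\|v\|/40\qquad\text{for all }v\in\mathbb R^M.\tag{2.3}$$

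# 3. Global minima: Proof of Theorem 1

Theorem 1 will follow from an estimate at finite $N$.

**Theorem 3.1:** *On an event $\Omega_N$ of probability at least $1-3e^{-\alpha N}$, every $m\in\mathbb R^M$ satisfies, with $d=d(m)$,*

$$\Phi(m)-\Phi(m_*e^1)\ge m_*^2\Big(\frac{d^2}{3072}-60\gamma m_*d-30\gamma d^2\Big).\tag{3.1}$$

Let $\phi(x)=x^2/2-\beta^{-1}\ln\cosh\beta x$. Then

$$\Phi(m)=\frac1N\sum_{i=1}^N\phi\big((\xi_i,m)\big)-\frac12(m,Bm).\tag{3.2}$$

In particular, $\Phi$ equals $\phi(m_*)$ at every Mattis point. Lemma 2.1 controls the last term, so we need a lower bound on the sum. The first lemma removes the temperature from this problem.

**Lemma 3.2:** *For all $\beta>1$ and $x\in\mathbb R$,*

$$\phi(x)-\phi(m_*)\ge\tfrac1{12}m_*^2\,(|x|-m_*)^2.$$

**Proof:** By symmetry take $x\ge0$. Since $\phi'(m_*)=0$,

$$\phi(x)-\phi(m_*)=(x-m_*)^2\int_0^1(1-t)\,\phi''\big(m_*+t(x-m_*)\big)\,dt.$$

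The function $\phi''(x)=1-\beta/\cosh^2\beta x$ increases on $[0,\infty)$. The integral is therefore smallest at $x=0$, where it equals $-\phi(m_*)/m_*^2$. Using $\beta m_*=\operatorname{artanh}m_*$, we find

$$-\beta\phi(m_*)=-\tfrac12\ln(1-m_*^2)-\tfrac12\beta m_*^2=\sum_{k\ge2}\frac{k-1}{2k}\,\frac{m_*^{2k}}{2k-1}\ge\frac1{12}\sum_{k\ge2}\frac{m_*^{2k}}{2k-3}=\frac{\beta m_*^4}{12}.\qquad\Diamond$$

Next comes the estimate at a fixed scale. Define

$$S(w)=\Big(\frac1N\sum_{i=1}^N\sin^2\big(\tfrac\pi2(\xi_i,w)\big)\Big)^{1/2},\qquad K=\big\{w:\ \|w\|\le2,\ \operatorname{dist}(w,\mathbb Z^M)\ge\tfrac15\big\}.$$

**Lemma 3.3:** *Let $\Omega_N$ be the event that $\|B\|\le60\sqrt\alpha$ and $S\ge1/5$ on $K$. Then $\mathbb P[\Omega_N]\ge1-3e^{-\alpha N}$.*

**Proof:** Since $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$, we have $|\cos\pi t|\le\exp(-\frac{\pi^2}2\operatorname{dist}(t,\mathbb Z)^2)$ for all $t$. Thus, for $w\in K$,

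$$\mathbb E S(w)^2=\frac12\Big(1-\prod_\mu\cos\pi w_\mu\Big)\ge\frac12\big(1-e^{-\pi^2/50}\big)>\frac1{16}+\frac1{40}.$$

Hoeffding's inequality [Hoe] states that an average of $N$ independent $[0,1]$-valued variables falls below its mean by $t$ or more with probability at most $e^{-2Nt^2}$. Hence $\mathbb P[S(w)\le1/4]\le e^{-N/800}$.

It follows that $S>1/4$ on a fixed $1/40$-net of $K$, except with probability at most $161^Me^{-N/800}\le e^{-\alpha N}$. On the event of Lemma 2.1, the bound (2.3) gives

$$|S(w)-S(w')|\le\tfrac\pi2\|\xi(w-w')\|_N\le2\|w-w'\|.$$

When both events occur, $S\ge\frac14-\frac1{20}=\frac15$ on all of $K$. ◇

The remaining step is deterministic.

**Proposition 3.4:** *On $\Omega_N$, for all $m\in\mathbb R^M$,*

$$G(m):=\Big(\frac1N\sum_{i=1}^N\big(|(\xi_i,m)|-m_*\big)^2\Big)^{1/2}\ge\frac{d(m)}{16}.$$

**Proof:** Both sides are homogeneous in $(m,m_*)$, so we may replace $m_*$ by $1$. Write $m=e+v$, where $e$ is a nearest point of the form $\pm e^\mu$. We may assume $v\ne0$.

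Suppose first that $|\|m\|-1|\ge1/5$. Then $|\|m\|-1|\ge(\|m\|+1)/11$. The triangle inequality and (2.3) give

$$G(m)\ge\big|\|\xi m\|_N-1\big|\ge\big(\tfrac1{11}-\tfrac1{40}\big)(\|m\|+1)\ge\|v\|/16.$$

Suppose now that $4/5<\|m\|<6/5$. Let $k$ be the smallest positive integer with $k\|v\|\ge1/5$. We claim that $kv\in K$.

- If $k\ge2$, then $1/5\le\|kv\|<2/5$, which implies the claim.
- If $k=1$, then $\|v\|^2\le\|m\|^2+1<4$, because $(m,e)\ge0$. The lattice points of norm one are at distance at least $\|v\|\ge1/5$ from $m$. All other lattice points have norm $0$ or at least $\sqrt2>7/5$. Hence $\operatorname{dist}(v,\mathbb Z^M)=\operatorname{dist}(m,\mathbb Z^M)\ge1/5$.

Since $(\xi_i,e)=\pm1$, we have for every $i$

$$\big||(\xi_i,m)|-1\big|\ \ge\ \operatorname{dist}\big((\xi_i,v),2\mathbb Z\big)\ \ge\ \frac1k\operatorname{dist}\big((\xi_i,kv),2\mathbb Z\big)\ \ge\ \frac2{\pi k}\big|\sin\big(\tfrac\pi2(\xi_i,kv)\big)\big|.$$

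Using $S(kv)\ge1/5$ and $k\|v\|\le2$, we obtain

$$G(m)\ge\frac{2}{5\pi k}\ge\frac{\|v\|}{5\pi}\ge\frac{\|v\|}{16}.\qquad\Diamond$$

**Proof of Theorems 3.1 and 1:** By Lemma 3.2 and Proposition 3.4, the average in (3.2) is at least $\phi(m_*)+m_*^2d^2/3072$. Write $m=x+v$, with $x$ a nearest Mattis point. Since $(x,Bx)=0$,

$$\tfrac12(m,Bm)\le\|B\|\big(m_*d+\tfrac12d^2\big)\le m_*^2\big(60\gamma m_*d+30\gamma d^2\big).$$

This proves (3.1).

Take $c_0=4\cdot10^5$, so that $c_0\gamma<1/2$. If $d\ge c_0\gamma m_*$, the two negative terms in the bracket of (3.1) add up to at most $75d^2/c_0$. Hence (1.2) holds on $\Omega_N$ with $c_1=10^{-4}$. The Borel–Cantelli lemma completes the proof. ◇◇

# 4. The minima near the Mattis points: Proof of Theorem 2

Theorem 1 already places the minima within distance $c_0\gamma m_*$ of the Mattis points. To locate them more precisely, we linearize the equation $\nabla\Phi=0$.

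## 4.1. Bounds on the remainder

Note that $\lambda=\phi''(m_*)$. Lemma 3.2 and $\beta>1$ give

$$m_*^2/6\le\lambda\le m_*^2.\tag{4.1}$$

**Lemma 4.1:** *The function $R(x)=\phi'(m_*+x)-\lambda x$ satisfies, for all $\beta>1$ and $x\in\mathbb R$,*

$$|R(x)|\le C\min\big\{|x|,\ m_*x^2+|x|^3\big\}.$$

**Proof:** We have $R(0)=R'(0)=0$ and $\phi'''(y)=2\beta^2\tanh(\beta y)/\cosh^2(\beta y)$. If $\beta\le2$, then $|\phi''|\le1$ and $|\phi'''(y)|\le16|y|$, and both bounds follow.

If $\beta>2$, then $m_*>3/4$, and $|\phi'''(y)|\le8\beta^2e^{-\beta/2}\le C$ for $y\ge1/4$. So $|R(x)|\le Cx^2$ for $|x|\le1/2$. For $|x|\ge1/2$ it suffices to note that

$$|R(x)|=|(1-\lambda)x+m_*-\tanh\beta(m_*+x)|\le5|x|.\qquad\Diamond$$

To sum the remainders we need one more uniform estimate. By convexity, a single coarse net is again enough.

**Lemma 4.2:** *With probability at least $1-e^{-\alpha N}$,*

$$\sup_{\|u\|\le1}\ \frac1N\sum_{i=1}^N\min\big\{(\xi_i,u)^2,\ \alpha(\xi_i,u)^6\big\}\le C\alpha.$$

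**Proof:** The function $f(y)=\int_0^{|y|}\min\{t,\alpha t^5\}\,dt$ is convex, and

$$\tfrac16\min\{y^2,\alpha y^6\}\le f(y)\le\tfrac12\min\{y^2,\alpha y^6\}.$$

Let $\mathcal W$ be a $1/2$-net of the unit sphere with at most $5^M\le e^{4\alpha N}$ points. For every unit vector $\theta$ we have $\max_{w\in\mathcal W}(2w,\theta)\ge1$, so the convex hull of $2\mathcal W$ contains the unit ball. It therefore suffices to bound $\sum_if(2(\xi_i,w))$ for $w\in\mathcal W$.

Put $X_i=(\xi_i,w)$ and $U_i=f(2X_i)/16$. Then $0\le U_i\le\min\{X_i^2/8,\,2\alpha X_i^6\}$. By $e^U\le1+Ue^U$ and (2.1),

$$\mathbb Ee^{U_i}\le1+2\alpha\,\mathbb E\big[X_i^6e^{X_i^2/8}\big]\le e^{C\alpha}.$$

Thus $\mathbb P[\sum_iU_i\ge(C+5)\alpha N]\le e^{-5\alpha N}$, and a union bound over $\mathcal W$ concludes. ◇

## 4.2. Position of the minima

**Proof of Theorem 2:** Almost surely, $\Omega_N$ and the event of Lemma 4.2 both occur for all large $N$. We work on their intersection.

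Let $v$ be a minimizer. On the ball $\|v\|\le m_*/2$ we have $d(m_*e^\mu+v)=\|v\|$. Comparing with $v=0$ and using (1.2), we get $\|v\|<c_0\gamma m_*<m_*/2$. So $v$ is an interior point, and the gradient vanishes there.

Set $r_i=\xi_i^\mu R(\xi_i^\mu(\xi_i,v))$. Since $\phi'$ is odd, $\phi'((\xi_i,m_*e^\mu+v))=\lambda(\xi_i,v)+r_i$. Differentiating (3.2) gives

$$\nabla\Phi(m_*e^\mu+v)=\lambda v-m_*z^{(\mu)}-(1-\lambda)Bv+\tfrac1N\xi^tr.\tag{4.2}$$

Write $v=c_0\gamma m_*u$ with $\|u\|\le1$, and put $y_i=(\xi_i,u)$. Lemma 4.1 and $\alpha=\gamma^2m_*^4$ give

$$r_i^2\le C\gamma^2m_*^2\min\{y_i^2,\ \alpha(y_i^4+y_i^6)\}\le C\gamma^2m_*^2\big(\alpha+\min\{y_i^2,\alpha y_i^6\}\big).$$

By (2.3) and Lemma 4.2, $\|\frac1N\xi^tr\|\le2\|r\|_N\le C\gamma m_*\sqrt\alpha$. By Lemma 2.1, $\|Bv\|$ obeys a bound of the same form. Since (4.2) vanishes,

$$\|\lambda v-m_*z^{(\mu)}\|\le C\gamma m_*\sqrt\alpha=C\gamma^2m_*^3.$$

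Dividing by $\lambda\ge m_*^2/6$ yields (1.3). ◇◇

# 5. Consequences for the Gibbs measures: Proof of Theorem 3

We first localize $\widetilde{\mathcal Q}$ and then compare its masses on different balls. Both conclusions pass to $\mathcal Q$ because $W$ is small.

**Lemma 5.1:** *There is a universal constant $L\ge c_0$ such that, with $\rho=L\gamma m_*$, we have on $\Omega_N$*

$$\widetilde{\mathcal Q}(d>\rho)\le e^{-\alpha N}\qquad\text{and}\qquad\mathbb P_W[\|W\|>\rho]\le e^{-\alpha N}.$$

**Proof:** Put $\Psi=\Phi-\phi(m_*)$ and $s^2=1/(\beta Nm_*^2)$. Fix the patterns, and let $V$ be a centered Gaussian vector with covariance $s^2I$. Each $(\xi_i,V)$ is Gaussian with variance $Ms^2\le2\gamma^2m_*^2\le m_*^2$. Lemma 4.1 and (4.1) give

$$\phi(m_*+x)-\phi(m_*)\le C(m_*^2x^2+x^4).$$

At $m=m_*e^1+V$, the last term of (3.2) has mean zero, because $B$ has zero diagonal. Therefore

$$\beta N\,\mathbb E_V\Psi(m_*e^1+V)\le C\beta Nm_*^2Ms^2=CM.$$

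The density of $V$ is at most $(2\pi s^2)^{-M/2}$, so Jensen's inequality yields

$$\int e^{-\beta N\Psi}\,dm\ge(2\pi s^2)^{M/2}\,\mathbb E_Ve^{-\beta N\Psi(m_*e^1+V)}\ge(2\pi s^2)^{M/2}e^{-CM}.$$

On $\{d>\rho\}$, the bound (1.2) gives $\beta N\Psi\ge c_1(\rho^2+d^2)/(2s^2)$. Summing over the Mattis points,

$$\int_{d>\rho}e^{-\beta N\Psi}\,dm\le2M\,(2\pi s^2/c_1)^{M/2}\,e^{-c_1\rho^2/(2s^2)}.$$

Since $\rho^2/s^2=L^2\beta\alpha N$ and $M\le2\alpha N$, the first claim holds for large $L$. So does the second, because $\mathbb E_We^{\beta N\|W\|^2/4}=2^{M/2}$ and $\beta\rho^2\ge L^2\alpha$. ◇

Set $c_5=2L$, and decrease $\gamma_a$ so that $c_5\gamma_a<1/2$. The balls of radius $2\rho$ around the Mattis points are then disjoint. For a Mattis point $x$, let

$$F_x=\ln\int_{B_\rho(x)}e^{-\beta N\|m\|^2/2}\prod_{i=1}^N\cosh\beta(\xi_i,m)\,dm.$$

**Lemma 5.2:** *There is a constant $C_\beta$, depending only on $\beta$, such that*

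$$\mathbb P\big[|F_x-\mathbb EF_x|\ge N^{3/4}\big]\le C_\beta e^{-N^{1/4}}.$$

**Proof:** Let $F_x^{(i)}$ be defined like $F_x$, but without the $i$-th factor, and put $D_i=F_x-F_x^{(i)}$. Then $e^{D_i}$ is the average of $\cosh\beta(\xi_i,m)$ under a probability measure on $\{\|m\|\le2\}$ that does not depend on $\xi_i$. Hence $D_i\ge0$ and, by (2.1), $\mathbb E_{\xi_i}e^{D_i}\le e^{2\beta^2}$.

Write $\mathbb E_i$ for the conditional expectation given $\xi_1,\dots,\xi_i$. Since $F_x^{(i)}$ does not depend on $\xi_i$, the martingale increments of $F_x$ are $\Delta_i=\mathbb E_iD_i-\mathbb E_{i-1}D_i$. Jensen's inequality gives $|\Delta_i|\le\mathbb E_iD_i+2\beta^2$, and then $\mathbb E_{i-1}e^{|\Delta_i|}\le e^{4\beta^2}$. Applying (2.2) conditionally with $t=\pm N^{-1/2}$, we obtain

$$\mathbb E\exp\big(\pm(F_x-\mathbb EF_x)/\sqrt N\big)\le\exp\big(e^{4\beta^2}\big).$$

Markov's inequality concludes. ◇

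**Proof of Theorem 3:** Fix patterns in $\Omega_N$. By Lemma 5.1, the pair $(m_N,W)$ satisfies $d(m_N+W)\le\rho$ and $\|W\|\le\rho$ with probability at least $1-2e^{-\alpha N}$. In that case $m_N+W\in B_\rho(x)$ and $m_N\in B_{2\rho}(x)$ for one and the same Mattis point $x$. This proves (1.4). Since the balls are disjoint, it also gives

$$\big|\mathcal Q(B_{2\rho}(x))-\widetilde{\mathcal Q}(B_\rho(x))\big|\le2e^{-\alpha N}\qquad\text{for every Mattis point }x.\tag{5.1}$$

By symmetry, $\mathbb EF_x$ does not depend on $x$. Lemma 5.2, a union bound and the Borel–Cantelli lemma show that almost surely, for large $N$, the $2M$ numbers $\widetilde{\mathcal Q}(B_\rho(x))$ lie within a factor $e^{2N^{3/4}}$ of one another. Their sum is at least $1/2$. By (5.1),

$$1\ge\mathcal Q(B_{2\rho}(x))\ge\frac{e^{-2N^{3/4}}}{4M}-2e^{-\alpha N}\ge e^{-3N^{3/4}}$$

for large $N$ and all $x$. This proves (1.5). ◇◇

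# Appendix: The constant $c_0$

We show that (1.2) cannot hold for all $\beta>1$ with $c_0<1/2$, however small $\gamma$ is. Fix $\beta$ with $m_*^2>1/2$, and put $z=z^{(1)}$ and $m=m_*(e^1+z)$.

By (1.1), the Hessian of $\Phi$ is at most $I$. The identity (4.2) holds for every $v$, and at $v=0$ it gives $\nabla\Phi(m_*e^1)=-m_*z$. Hence

$$\Phi(m)-\Phi(m_*e^1)\le-\tfrac12m_*^2\|z\|^2.$$

Now $\|z\|^2$ is a sum of $M-1$ independent variables with mean $1/N$ and variance at most $2/N^2$. It therefore tends to $\alpha$ in probability, and $d(m)$ tends to $m_*\sqrt\alpha=\gamma m_*^3>\gamma m_*/2$. With probability tending to one, $m$ thus lies outside all the balls of radius $\gamma m_*/2$, and yet $\Phi(m)<\Phi(m_*e^1)$. ◇
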